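# Compression Limits of Tailored Covariance Samplers

Claude

*Autonomous unpublished manuscript*

***Abstract*— A non-uniform sampler that identifies every $N\times N$ Toeplitz covariance matrix needs on the order of $\sqrt N$ samples. We find how many samples are needed, in the worst case, when the sampler is tailored to a known linear model of dimension at most $d$. Suppose that $s$ disjoint sets of positive lags each identify the model when the variance is also given. Let $T=N/s$, and let $d\to\infty$ within the meaningful range $d\le 2T+1$. If $d=o(\sqrt T\log T)$, the answer is asymptotic to the root $\mu$ of $\mu\log(T/\mu)=d\log(T/\mu^2)$. For $T=d^c$ with $c>2$, this means $(c-2)/(c-1)$ samples per parameter. If instead $k=\log(e+d/(\sqrt T\log T))$ tends to infinity and $k=o(s)$, the answer is asymptotic to $\sigma\sqrt{kT}$, where $\sigma$ is the value of a variational problem. In the remaining cases we obtain the order of magnitude. The case $s=1$ also shows that the Erdős–Newman counting bound for additive bases is asymptotically attained when $d=o(\sqrt N\log N)$.**

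## I. Problem Statement

Suppose that a stationary random vector $\boldsymbol x\in\mathbb C^N$ has covariance matrix $\boldsymbol\Sigma=\sum_i\alpha_i\boldsymbol\Sigma_i$. The Toeplitz matrices $\boldsymbol\Sigma_i$ form a known set $\mathcal S$ of size $d$, and the real coefficients $\alpha_i$ are unknown. Only the entries indexed by $\mathcal I\subset\{0,\dots,N-1\}$ are acquired. Romero and Leus [1] asked for the smallest $\mathcal I$ that keeps the coefficients identifiable.

### A. Relation to Universal Sampling

The answer in [1] concerns *universal* samplers, which must work for all $\mathcal S$ at once and turn out to be sparse rulers. It is also noted there that a sampler tailored to $\mathcal S$ might do better. The general bounds on the optimal tailored size $m$ are the dimension count $m(m-1)+1\ge d$ of [2] and the elementary estimate $m\le\min\{d+1,2\lceil\sqrt N\rceil\}$. They can differ by a factor of order $\sqrt d$.

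We determine the saving that tailoring can guarantee. It depends on the dimension of the model and on its *redundancy* $s$, the number of disjoint lag sets that identify it. Two different laws appear, with a transition at $d\asymp\sqrt T\log T$, where $T=N/s$. All results concern identifiability and the worst model with given parameters.

### B. Applications

*1) Power Spectrum Estimation:* Without prior information, $d=2N-1$ and $s=1$. This is the sparse ruler problem.

*2) Wideband Spectrum Sensing:* A white signal received through two paths is correlated at a single positive lag. If the users have known channels with distinct delays, then $s=1$ and the sampler must measure a prescribed list of distances. For $N=d^3$, we show that $(1/2+o(1))d$ samples suffice for every list and are necessary for some.

*3) Line Spectra and Imaging:* For $d-1$ known frequencies or directions in white noise, any $d-1$ consecutive positive lags identify the model, together with lag zero. Here $T\asymp d$, and a short ruler with $O(\sqrt d)$ marks suffices. We show that every equally redundant model can be identified with $O(\sqrt{d\log d})$ samples. When $s\ge\log d$, some of these models require that many.

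### C. Paper Structure

Sec. II gives the definitions and the main theorem. Sec. III proves the combinatorial result behind it. Secs. IV and V treat the two sides of the transition, and Sec. VI discusses earlier work.

## II. Tailored Covariance Samplers

A *model* is a linearly independent set $\mathcal S$ of positive semidefinite Toeplitz matrices. Let $r_{\boldsymbol\Sigma}[\lambda]$ be the entry of $\boldsymbol\Sigma$ at lag $\lambda$. Logarithms are natural.

*Definition 1:* A set $D\subset\{1,\dots,N-1\}$ *identifies* a real space $\mathbb V$ of Hermitian Toeplitz matrices if no nonzero element of $\mathbb V$ vanishes at all lags in $\{0\}\cup D$. The space is *$s$-redundant* if it has $s$ pairwise disjoint identifying sets. Both terms apply to a model through its real span.

Every model is 1-redundant, and redundancy passes to subspaces. Each lag supplies two real numbers, so an $s$-redundant space has dimension at most $2N/s+1$. A nonempty sampler $\mathcal I$ meets the criterion of [1] exactly when its positive differences identify $\mathcal S$. We then call it *admissible*.

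*Definition 2:* $M(N,d,s)$ is the least $m$ such that every $s$-redundant model with at most $d$ matrices has an admissible sampler with at most $m$ elements.

Throughout, put
$$T=\frac Ns,\qquad k=\log\Big(e+\frac{d}{\sqrt T\log T}\Big).$$
Let $\mu=\mu(d,T)$ be the unique solution in $[1,\sqrt T)$ of
$$\mu\log(T/\mu)=d\log(T/\mu^2).\tag{1}$$
For $0<\tau<1$, let $\sigma_\tau$ be the infimum of $\int f$ over continuous $f\ge0$ that vanish outside $[0,1]$ and satisfy
$$\int f(x)f(x+t)\,dx\ge1\qquad(0\le t\le1-\tau).\tag{2}$$
Set $\sigma=\sup_\tau\sigma_\tau$. Integration over $|t|\le 1-\tau$ gives $\sigma\ge\sqrt2$. Approximating $(\pi x(1-x))^{-1/2}$ from below gives $\sigma\le\sqrt\pi$.

**Theorem 1:** *Consider any sequence of parameters with $d\to\infty$ and $d\le2T+1$.*

*(a) If $d=o(\sqrt T\log T)$, then $M(N,d,s)\sim\mu(d,T)$. In particular, if $T=d^{c+o(1)}$ with $c>2$ fixed, then*
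$$M(N,d,s)\sim\frac{c-2}{c-1}\,d.$$

*(b) If $k\to\infty$ and $k=o(s)$, then $M(N,d,s)\sim\sigma\sqrt{kT}$.*

*(c) If $d=\Omega(\sqrt T\log T)$, then $M(N,d,s)\asymp\sqrt{T\min\{k,s\}}$.*

The lower bounds use the following *class models*. Let $\boldsymbol B_\lambda$ have ones on the diagonals $\pm\lambda$ and zeros elsewhere. Given disjoint sets $C_1,\dots,C_n$ of at least $s$ positive lags each, take
$$\boldsymbol\Sigma_0=\boldsymbol I,\qquad\boldsymbol\Sigma_i=2|C_i|\boldsymbol I+\sum_{\lambda\in C_i}\boldsymbol B_\lambda.$$
This model is $s$-redundant. A sampler is admissible for it if and only if it has a difference in every $C_i$.

For the upper bounds, lag zero is always observed, so we may restrict attention to spaces with zero diagonal. We express their redundancy through a scaling of the type introduced by Barthe [3] and Forster [4].

**Lemma 1:** *Let $\mathbb V\ne0$ be $s$-redundant with zero diagonal, and let $\varepsilon>0$. There are an inner product on $\mathbb V$ and orthogonal projections $\Pi_\lambda$ of rank at most two such that $r_{\boldsymbol\Sigma}[\lambda]=0$ implies $\Pi_\lambda\boldsymbol\Sigma=0$, and*
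$$(1-\varepsilon)sI\preceq\sum_\lambda\Pi_\lambda\preceq(1+\varepsilon)sI.$$

*Proof:* From each of the $s$ identifying sets, select functionals $\operatorname{Re}r[\lambda]$, $\operatorname{Im}r[\lambda]$ that form a basis of the dual space. Let the columns of $F_\lambda$ be those selected at lag $\lambda$. By Fischer's determinant inequality,
$$\Phi(Q)=\sum_\lambda\log\det(F_\lambda^TQF_\lambda)-s\log\det Q$$
is bounded below on $Q\succ0$. Choose coordinates in which $\Phi(I)\le\inf\Phi+\eta$, and orthonormalize each $F_\lambda$. These changes alter $\Phi$ only by constants.

Let $\Pi_\lambda=F_\lambda F_\lambda^T$ and $A=s^{-1}\sum\Pi_\lambda$. The inequality $\log\det X\le\operatorname{tr}(X-I)$ gives
$$-\eta\le\Phi(A^{-1})-\Phi(I)\le s\log\det A.$$
Since $\operatorname{tr}A=\dim\mathbb V$, the eigenvalues $a_i$ of $A$ satisfy $\sum(a_i-1-\log a_i)\le\eta/s$. For small $\eta$, they all lie in $[1-\varepsilon,1+\varepsilon]$. ∎

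## III. Covering Prescribed Lags

If $x,y\ge0$ and $x+y=N-1-\lambda$, then the positions $y$ and $N-1-x$ lie in the aperture and differ by $\lambda$. We therefore study covers by sumsets. Write
$$\theta(\rho)=\frac{\rho-1}{2\rho-1}.$$

**Theorem 2:** *Fix $\rho>1$ and $1\le c<1/\theta(\rho)$. Let $A$ be a sufficiently large subset of a finite abelian group $G$ with $|G|\le|A|^c$. Then there are $X,Y\subset G$ with*
$$|A\cap(X+Y)|\ge\rho\,(|X|+|Y|)>0.$$

The hypothesis is open in $\rho$, so it suffices to reach the ratio $\rho-o(1)$. We will place many copies of a tree in $G$, with distinct elements of $A$ on all edges and with all leaves in one small set. Additive structure in $A$ can force repeated labels. To prevent this, we group the leaves and contract some edges in a way that depends on $A$.

### A. The Tree

Take a path $v_1,\dots,v_a$, called the spine. Attach $\lfloor i(\rho-1)\rfloor-\lfloor(i-1)(\rho-1)\rfloor$ leaves to $v_i$, and one more leaf to each of $v_1$ and $v_a$. A run of $j$ consecutive spine vertices meets at least $j+1+\lfloor j(\rho-1)\rfloor\ge\rho j$ edges. Hence
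$$\text{every set }U\text{ of spine vertices meets at least }\rho|U|\text{ edges.}\tag{3}$$

Let the tree have $\ell$ leaves and $b$ edges. As $a\to\infty$, we have $b/(\ell-1)\to\rho/(\rho-1)>c-1$. Fix $a$ and $0<\gamma<1$ with
$$b-(c-1+2\gamma)(\ell-1)\ge2\gamma.\tag{4}$$
Then fix $\beta>0$ small in terms of $\gamma$ and the tree, and $\delta>0$ small in terms of $\beta$ and the tree.

Orient the edges arbitrarily. An assignment $z_e\in G$ to the edges defines a potential on the vertices, up to a constant, by the rule that $z_e$ is the value at the head minus the value at the tail. We say that $z$ *levels* a nonempty set $B$ of leaves if the potential is constant on $B$. Let $E_B$ be the edge set of the smallest subtree containing $B$.

For $F\subset E_B$ and $D\subset A$, a *collision* is a family $(x_e,x'_e)_{e\in F}$ of elements of $D$ such that $z_e=x_e-x'_e$, extended by zero, levels $B$. Let $C_D(B,F)$ count the collisions. This number is independent of the orientation, since reversing $e$ amounts to exchanging $x_e$ and $x'_e$.

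Start with $D=A$. Whenever a subset containing at least half of $D$ lowers some count by a factor greater than $|A|^\delta$, pass to that subset. The product of all counts stays between $1$ and $|A|^{O(1)}$, so this happens a bounded number of times. The final set has size $n=\Omega(|A|)$.

Write $P\lesssim Q$ for $P\le n^{O(\delta)}Q$, where the implied constant depends only on the tree. For all $B$ and $F$ we now have
$$C_{D'}(B,F)\gtrsim C_D(B,F)\qquad(D'\subset D,\ |D'|\ge n/2).\tag{5}$$

Let $p$ be the law of the difference of two independent uniform elements of $D$. It is symmetric and has a nonnegative Fourier transform. Let
$$Z(B)=C_D(B,E_B)/n^{2|E_B|}$$
be the probability that independent $z_e\sim p$ level $B$. Finally, put
$$K=n^{1-\gamma},\qquad\eta=Kn^{-\gamma}/|G|.$$

### B. Grouping the Leaves

A *star* is the set of leaves at one spine vertex, if that set is nonempty. Cut the sequence of stars into consecutive *groups*. Each group either forms one *block*, or consists of a single star that is split into singleton blocks. Among these partitions of the leaves, fix one that maximizes $\prod_B\eta Z(B)$.

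The sets $E_B$ of distinct blocks are disjoint. Call an edge *free* if it belongs to none of them.

For a nonempty family $J$ of blocks, let $Z^*(J)$ be the probability of levelling $\bigcup J$ when $z=0$ on $E_B$ for all blocks $B\notin J$, and all other $z_e\sim p$ are independent.

**Lemma 2:** *For every nonempty $J$,*
$$R(J):=\frac{Z^*(J)}{\eta^{|J|-1}\prod_{B\in J}Z(B)}\lesssim1.$$

*Proof:* A single block has $R=1$. If $J$ consists of consecutive whole groups, then $Z^*(J)=Z(\bigcup J)$. These groups could have been merged, so maximality gives $R(J)\le1$.

Next, vary the number $j$ of leaves that $J$ takes from one split star. If $J$ also contains other blocks, then $Z^*(J)=\sum_zg(z)p(z)^j$ for some $g\ge0$ and all $j\ge0$. Otherwise $Z^*(J)=\sum_zp(z)^j$ for $j\ge1$. In both cases $R$ is log-convex in $j$, so it is largest at an endpoint. It therefore suffices to treat unions of whole groups.

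We use induction on the number of runs of consecutive groups. Let $J_1$ be the leftmost run, let $L=\bigcup J_1$, and suppose that $J_2=J\setminus J_1$ is nonempty. Let $u$ be a leaf of the first star after $L$, attached at $v$. Give $v$ potential zero. In the experiment defining $Z^*(J)$, let $f(z)$ be the probability that all leaves of $J_1$ have potential $z$, and define $g(z)$ likewise for $J_2$.

The function $f$ is built from $p$ by products and convolutions, so $\hat f\ge0$. Thus $f*p$ is largest at zero. A free spine edge separates $v$ from all leaves of $J_2$. Hence $g=p*g_0$, where $g_0\ge0$ has total mass $Z^*(J_2)$. It follows that
$$Z^*(J)=\sum_z(f*p)(z)g_0(z)\le Z(L\cup\{u\})\,Z^*(J_2).$$
The induction is complete once we show
$$Z(L\cup\{u\})\lesssim\eta^{|J_1|}\prod_{B'\in J_1}Z(B').\tag{6}$$

If $\{u\}$ is a block, then (6) follows from log-convexity between $J_1$ and its union with the star of $u$. Both of these families have $R\le1$.

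Otherwise $u$ lies in a larger block $B$. Let $h(z)$ be the probability that all leaves of $B\setminus\{u\}$ have potential $z$, for independent $z_e\sim p$. Consider the $D\times D$ matrices $U=(f(x-x'))$ and $H=(h(x-x'))$. They are positive semidefinite with nonnegative entries, and
$$\mathbf 1^TU\mathbf 1=n^2Z(L\cup\{u\}),\quad\mathbf 1^TH\mathbf 1=n^2Z(B),\quad\operatorname{tr}UH=n^2Z(L\cup B).$$

By (5), restricting either matrix to at least $n/2$ indices preserves the sum of its entries up to a factor $n^{O(\delta)}$. Apply this to $H$ and the $\lceil n/2\rceil$ smallest entries of $y=H\mathbf 1$. It shows that each of the $\lceil n/2\rceil$ largest entries is $\gtrsim nZ(B)$. Restricting $U$ to the latter indices gives
$$y^TUy\gtrsim n^4Z(B)^2Z(L\cup\{u\}).$$
By Cauchy–Schwarz, $H\succeq yy^T/(\mathbf 1^TH\mathbf 1)$. Therefore
$$Z(L\cup B)\gtrsim Z(B)\,Z(L\cup\{u\}).$$
Together with $R(J_1\cup\{B\})\le1$, this proves (6). ∎

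### C. Contracting Edges

Put $w(B,F)=C_D(B,F)/n^{|F|}$. For each block, choose $F_B\subset E_B$ to maximize $n^{-\beta|F|}w(B,F)$. Then
$$w(B,F_B)\ge n^{-\beta b}w(B,E_B),\tag{7}$$
$$nC_D(B,F_B\setminus\{e\})\le n^{-\beta}C_D(B,F_B)\qquad(e\in F_B).\tag{8}$$
Contract all edges in the sets $E_B\setminus F_B$, and let $b'$ be the number of remaining edges.

We claim that $b'\ge1$. If there are two or more blocks, there is a free edge. If there is only one block $B$, comparison with the partition into singletons and (4) give
$$w(B,E_B)=n^bZ(B)\ge n^b\eta^{\ell-1}\ge n^\gamma.$$
Since $w(B,\emptyset)=1$ and $\beta b<\gamma$, (7) forces $F_B\ne\emptyset$.

Let $a'$ be the number of vertices of the contracted tree that contain no original leaf. Let $U$ be the set of spine vertices merged into them. Exactly $|U|-a'$ of the edges meeting $U$ were contracted, so (3) gives
$$b'\ge\rho|U|-(|U|-a')\ge\rho a'.\tag{9}$$
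Two-colour the contracted tree, and orient every edge from the first colour to the second. No collision count changes.

We now show that repeated labels are rare. For any two of the $2|F_B|$ entries of a collision, the number of collisions in which they coincide is at most
$$n^{-\beta}C_D(B,F_B).\tag{10}$$
For $x_e$ and $x'_e$, this is (8). Suppose that the entries belong to different edges $e$ and $e'$. The vectors that level $B$ form a subgroup $W\subset G^{F_B}$. Let $t_i=|\widehat{1_D}(\xi_i)|$, and average over $\xi\in W^\perp$. Fourier inversion bounds the count by
$$n\,\mathbb E_\xi\Big[t_et_{e'}\prod_{i\ne e,e'}t_i^2\Big]\le\frac n2\Big(C_D(B,F_B\setminus\{e\})+C_D(B,F_B\setminus\{e'\})\Big),$$
and (8) applies again.

Delete from $D$ every element that has probability greater than $2b/n$ of being $x_e$ in a uniform collision, for some block $B$ and some $e\in F_B$. The remaining set $D'$ has at least $n/2$ elements. By (5) and (10), a uniform collision for $(B,F_B)$ in $D'$ has two properties:

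- each entry takes any given value with probability $\lesssim1/n$;
- any two entries coincide with probability $\lesssim n^{-\beta}$.

### D. Placing the Copies

*Proof of Theorem 2:* Label the contracted tree at random. Each free edge gets a uniform element of $D$. Each set $F_B$ gets the first half $(x_e)$ of a uniform collision in $D'$. These choices are independent. Let the *placement* $\varphi$ be the potential of the labels, with an independent uniform additive constant.

Call $\varphi$ *good* if its labels are distinct. By the two properties above, this has probability at least $1/2$. Two placements *conflict* if they share a label. In particular, each placement conflicts with itself.

Let $P_B$ be the law of $\varphi|_B$, and note that $P_B\le1/|G|$. Form a set $\mathcal R_B\subset G^B$ by including each $y$ independently with probability $KP_B(y)$, independently for all blocks. Define
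$$\nu(\varphi)=\Pr(\varphi)\,1[\varphi\text{ good}]\prod_B\frac{1[\varphi|_B\in\mathcal R_B]}{KP_B(\varphi|_B)},\qquad Q=\sum_{\varphi,\varphi'\text{ in conflict}}\nu(\varphi)\nu(\varphi').$$
Then $\mathbb E\sum\nu\ge1/2$.

To bound $\mathbb EQ$, classify pairs by the family $J$ of blocks on which they agree, and drop the requirement that they differ elsewhere. The term $J=\emptyset$ is $\lesssim1/n$.

For $J\ne\emptyset$, write $P_B=q_B/|G|$, where $q_B$ is the law of $\varphi|_B$ modulo translation. Let $C'=C_{D'}(B,F_B)$. If $t$ labellings of $F_B$ in $D'$ produce a given translation class, each has probability $t/C'$, and the class has probability $t^2/C'$. Requiring equal classes and dividing by $q_B$ therefore turns two independent labellings into a uniform collision.

Let $\Pr_J$ be the law with uniform collisions on the blocks of $J$ and with two independent labellings elsewhere. The additive constants match with probability $1/|G|$. So the term of $J$ is at most
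$$K^{-|J|}|G|^{|J|-1}\Pr\nolimits_J\big(\text{conflict, and }z=x-x'\text{ levels }\textstyle\bigcup J\big).\tag{11}$$
For $|J|=1$, the two properties bound this by $\lesssim n^{-\beta}/K$.

For $|J|\ge2$, ignore the conflict condition. The restrictions of $z$ to the sets $F_B$ and to the free edges are independent, and their laws have nonnegative Fourier transforms. For $B\in J$, this holds because the law is proportional to a product of $1_W$ and autocorrelations of $1_{D'}$. The other restrictions are differences of independent copies.

The probability of a subgroup is the average of the Fourier transform over its annihilator. It can thus only increase if we set $z=0$ on the blocks outside $J$.

For $B\in J$, extend $z$ by zero to $E_B$. Its law is at most
$$\frac{w(B,E_B)}{C_{D'}(B,F_B)/n^{|F_B|}}\lesssim n^{\beta b}$$
times the law of independent $z_e\sim p$ conditioned on levelling $B$. Here we used (5) and (7). By Lemma 2, the probability in (11) is at most
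$$n^{O(\beta)}\frac{Z^*(J)}{\prod_{B\in J}Z(B)}\le n^{O(\beta)}\eta^{|J|-1}.$$
So (11) is at most $n^{-\gamma+O(\beta)}/K$. Summing over $J$ gives $\mathbb EQ\lesssim n^{-\beta}/K$.

Let $\alpha$ be the largest number of pairwise non-conflicting placements in the support of $\nu$. The Motzkin–Straus inequality [5] states that $(\sum\nu)^2\le\alpha Q$. By Cauchy–Schwarz,
$$\mathbb E\alpha\ge\frac1{4\,\mathbb EQ}\ge Kn^{\beta/2}.$$
On the other hand, $\Lambda=\sum_B|B||\mathcal R_B|$ has mean $\ell K$. Hence some outcome has $\alpha>0$ and $\Lambda\le2\ell n^{-\beta/2}\alpha$.

Take these $\alpha$ placements. Put $\varphi(v)$ into $X$ for vertices of the second colour, and $-\varphi(v)$ into $Y$ for vertices of the first. Then $X+Y$ contains $b'\alpha$ distinct elements of $A$, while $|X|+|Y|\le a'\alpha+\Lambda$. By (9) and $b'\ge1$, the ratio is at least $\rho-o(1)$. ∎

### E. A Uniform Covering Bound

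**Lemma 3:** *For every $\varepsilon>0$ there is $C$ such that, for all $P\ge1$ and $\rho\ge1$, every $A\subset\mathbb Z_P$ is contained in a sumset $X+Y$ with*
$$|X|+|Y|\le(1+\varepsilon)|A|/\rho+CP^{\theta(\rho)}.$$

*Proof:* For $\rho\le1+\varepsilon$, take $X=A$ and $Y=\{0\}$.

For $\rho\ge2+1/\varepsilon$, we follow Alon, Bukh and Sudakov [6]. Let $r=\lfloor\rho\rfloor$ and $L=\lceil P^{r/(2r-1)}\rceil$. By their Theorem 1.3(a), some $U\subset\mathbb Z_L$ with $|U|\le72L^{1-1/r}$ contains a translate of every set of at most $r$ elements. Split $A$ into at most $|A|/r+P/L+1$ sets of at most $r$ elements, each within an interval of length $L$. View $U$ as a subset of $[0,L)$. Each of these sets lies in one translate of $Y=U\cup(U+L)$, which proves the bound.

For the remaining range, fix $1<\rho_0<\rho_1$. Apply Theorem 2 repeatedly to the uncovered part of $A$, with ratio $\rho_0$ and $c=1/\theta(\rho_1)$. This is possible until at most $P^{\theta(\rho_1)}+O(1)$ elements remain, and these are covered one at a time. The total size is at most $|A|/\rho_0+O(P^{\theta(\rho_1)})$. This proves the lemma for $\rho\in[\rho_1,(1+\varepsilon)\rho_0]$, and finitely many such intervals cover the range. ∎

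## IV. Models Below the Transition

### A. Design of the Sampler

Fix $N$ and $s$. Let $\Psi(d)$ be the least number such that every $s$-redundant space with zero diagonal and dimension at most $d$ is identified by the positive lags in $N-1-(X+Y)$, for some $X,Y\subset\mathbb Z_{\ge0}$ with $|X|+|Y|\le\Psi(d)$. Then
$$M(N,d,s)\le\Psi(d)+1,\qquad\Psi(d)\le d+1.$$
The next result shows that redundancy replaces the length $N$ by $T$.

**Theorem 3:** *For every $\varepsilon>0$ there is $C$, depending only on $\varepsilon$, such that*
$$\Psi(d)\le(1+\varepsilon)d/\rho+CT^{\theta(\rho)}\qquad(1\le\rho\le\log T).$$

*Proof:* We first show that, for small $\varepsilon$ and $\rho\ge1+\varepsilon$,
$$\Psi(d)\le(1+\varepsilon)d/\rho+C_\varepsilon T^{\theta(\rho)}+\Psi(10\varepsilon d).\tag{12}$$

We will use a lifting device. Suppose that $0\le j\le\varepsilon P-1$ and $j\equiv x+y\pmod P$. Add a uniform residue to $x$, subtract it from $y$, and take representatives in $[0,P)$. Their integer sum is $j+P$ unless the first is at most $j$. This failure has probability at most $\varepsilon$. The same shift can be applied to two whole sets.

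Let $\dim\mathbb V=d$. Apply Lemma 1 with parameter $1/2$, and index the lags by $a=N-1-\lambda$. By the prime number theorem, there are primes $p_0<p_1<\cdots$ with $s\le p_0=O_\varepsilon(s)$ and $1+\varepsilon/2\le p_{i+1}/p_i\le1+\varepsilon$. Draw indices as follows.

- From $[0,p_0)$, draw $t=\lceil p_0/(\varepsilon s)\rceil$ independent uniform indices, each with weight $p_0/t$.
- For each $p_i<N$, let $t_i=\min\{p_i,\lceil p_i/(\varepsilon s)\rceil\}$. Form the progression $u_i+v_ij\bmod p_i$ for $0\le j<t_i$, with $u_i,v_i$ independent and uniform. If $t_i=p_i$, take $u_i=0$ and $v_i=1$ instead. A term $z<p_{i+1}-p_i$ draws the index $p_i+z$, with weight $p_i/t_i$.

Let $A$ be $1/s$ times the weighted sum of the projections at the drawn indices, where indices above $N-2$ contribute zero. Then $\mathbb EA\succeq I/2$. The random draws are pairwise independent and have weights at most $\varepsilon s$. Hence
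$$\mathbb E\|A-\mathbb EA\|_F^2\le\frac\varepsilon s\sum_\lambda\operatorname{tr}\Pi_\lambda\le2\varepsilon d.$$
For some outcome, $\dim\ker A\le8\varepsilon d$. Select at least $(1-8\varepsilon)d$ linearly independent real functionals at the drawn lags. They involve at most $d$ indices.

The selected indices below $p_0$ are covered individually, at cost $O_\varepsilon(1)$. In the $i$-th progression, apply Lemma 3 to the selected values of $j$, with $P=\lceil t_i/\varepsilon\rceil$. Lift the cover to obtain integer representations $j+P=x+y$. The maps
$$x\mapsto u_i+v_i(x-P),\qquad y\mapsto v_iy$$
turn these into representations of $z$ modulo $p_i$. A second lift represents $p_i+z$ as a sum of nonnegative integers. None of these operations enlarges the two sets.

Each selected functional survives both lifts with probability at least $1-2\varepsilon$. So for some shifts, the subspace that vanishes on the covered lags has dimension at most $10\varepsilon d$. It is still $s$-redundant. Since $\theta(\rho)\ge\theta(1+\varepsilon)>0$, a geometric summation gives $\sum_it_i^{\theta(\rho)}=O_\varepsilon(T^{\theta(\rho)})$. This proves (12).

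Now iterate (12), using dimension $(10\varepsilon)^jd$ and ratio $\rho_j=\rho/2^j$ in round $j$. When $\rho_j<1+\varepsilon$, finish with $\Psi(x)\le x+1$. The linear terms sum to $(1+O(\varepsilon))d/\rho$. With $g=\log T/(2\rho-1)\ge1/2$, we have
$$T^{\theta(\rho)}=\sqrt T\,e^{-g/2},\qquad T^{\theta(\rho_j)}\le\sqrt T\,e^{-2^jg/2}.$$
The other terms therefore sum to $O_\varepsilon(T^{\theta(\rho)})$. Rescale $\varepsilon$. ∎

### B. Optimality

*Proof of Theorem 1(a):* Put $\rho=d/\mu$ and $g=\log(T/\mu^2)$. Equation (1) gives $\mu=T^{\theta(\rho)}$ and $g=\log T/(2\rho-1)$, so
$$\frac d{\sqrt T\log T}=\frac12\Big(\frac1g+\frac1{\log T}\Big)e^{-g/2}.$$
The hypothesis is thus equivalent to $g\to\infty$, that is, to $\mu=o(\sqrt T)$. In particular, $\rho\le\log T$ eventually. Also $\mu\ge\min\{d/2,T^{1/3}\}\to\infty$.

If $\rho\le1+\varepsilon$, then $\Psi(d)\le(1+\varepsilon)\mu+1$. Otherwise, Theorem 3 with ratio $\rho/(1+\varepsilon)$ gives
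$$\Psi(d)\le(1+\varepsilon)^2\mu+C\mu e^{-\varepsilon g/2}.$$
Therefore
$$\Psi(d)\le(1+o(1))\mu.\tag{13}$$

The lower bound is the counting argument of Erdős and Newman [7]. Let $P=\lfloor(N-1)/s\rfloor$, and choose a uniform $(d-1)$-subset $A$ of $\mathbb Z_P$. Its residue classes each contain at least $s$ positive lags, so they define a class model.

Let $m=\lfloor(1-\varepsilon)\mu\rfloor$. An admissible sampler of size at most $m$ gives an $m$-set $J\subset\mathbb Z_P$ with $A\subset J-J$. Such a set exists with probability at most
$$(eP/m)^m(m^2/P)^{d-1}.\tag{14}$$
The logarithm of (14) is at most
$$(1-\varepsilon+o(1))\mu\log(T/\mu)-(1-o(1))d\log(T/\mu^2),$$
which tends to $-\infty$ by (1). ∎

**Corollary 1:** *Let $d\to\infty$ with $d=o(\sqrt N\log N)$. Each of the following quantities is asymptotic to $\mu(d,N)$:*

*1) the worst-case minimum number of cosets in an admissible multi-coset sampler with period $N$ and any number $L\ge1$ of periods, over models with at most $d$ matrices of size $NL$;*

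*2) the maximum, over $d$-element sets $A\subset\{0,\dots,N-2\}$, of the least size of a set $B\subset\mathbb Z_{\ge0}$ with $A\subset B+B$.*

*Proof:* Apply (13), with $s=1$, to spans of matrices $\boldsymbol B_\lambda$. It shows that any $d$ positive lags below $N$ lie in some set $N-1-(X+Y)$ with $|X|+|Y|\le(1+o(1))\mu$. Taking $B=X\cup Y$ gives the upper bound in 2).

For 1), the model is identified by at most $d$ lags $lN+\lambda$, with $0\le l<L$ and $0\le\lambda<N$. Such a lag is observed whenever the sampling pattern of one period has the difference $\lambda$. This gives the upper bound.

Both lower bounds follow from (14), which holds equally for $J+J$. In 1), take $P=N$ and use the nonzero elements of $A$ as singleton classes. In 2), take $P=N-1$. ∎

## V. Models Above the Transition

### A. Design of the Sampler

**Theorem 4:** *For every $\varepsilon>0$ and all sufficiently large $T$, uniformly in $s$ and $d\le2T+1$,*
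$$M(N,d,s)\le(\sigma+\varepsilon)\sqrt{kT}+O_\varepsilon(\sqrt T).$$

*Proof:* Let $\varepsilon$ be small, and apply Lemma 1 to the zero-diagonal part of the span of the model. Put $\tau=\varepsilon^3$, $\delta=T^{-1/2}$ and $\kappa=k/(1-4\varepsilon)$. Note that $\kappa=O(\log T)$. Choose $f$ satisfying (2) with $\int f\le\sigma+\varepsilon$, and define
$$f_1(t)=f(t)+1[t\le\tau]\max\{t,\delta\}^{-1/3},$$
$$f_2(t)=f_1(t)+1[t\ge1-\tau]\max\{1-t,\delta\}^{-2/3}.$$

Independently for each position $x$, draw indicators $\xi_x\le\zeta_x$ with means
$$p_x=\sqrt{\frac\kappa{sN}}\,f_1(x/N),\qquad p'_x=\sqrt{\frac\kappa{sN}}\,f_2(x/N).$$
These means are $O_\varepsilon(\sqrt\kappa\,T^{-1/6}/s)$, hence less than one. The sampler $\{x:\zeta_x=1\}$ has expected size at most $(\sigma+O(\varepsilon))\sqrt{kT}$. Since $t^{-1/3}$ is square integrable, $\sum p_x^2=O_\varepsilon(\kappa/s)$.

Define
$$Z_y=\sum_{x<y}\xi_x\Pi_{y-x},\qquad\tilde Z_y=\frac{\min\{Z_y,1+\varepsilon\}}{1+\varepsilon},\qquad V=\sum_yp'_y\tilde Z_y,$$
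where the minimum is applied to the eigenvalues. We show that $V$ is large outside a small subspace.

First, $\sum_yp'_yZ_y=\sum_\lambda w_\lambda\Pi_\lambda$, where $w_\lambda=\sum_x\xi_xp'_{x+\lambda}$. For $\lambda\le(1-\tau)N$, (2) gives $\mathbb Ew_\lambda\ge(1-o(1))\kappa/s$ uniformly. For $\lambda=(1-u)N$ with $\delta\le u\le\tau$, the sum has $uN$ terms, each with mean at least $\kappa/(sNu)$. So $\mathbb Ew_\lambda\ge\kappa/s$ in this range.

By Chernoff's inequality, each $\lambda\le(1-\delta)N$ satisfies $w_\lambda\ge(1-\varepsilon)\kappa/s$, except with probability $\exp(-\Omega_\varepsilon(T^{1/6}))$. The expected number of lags that violate this inequality, counting those above $(1-\delta)N$, is therefore $O(\delta N)$.

Second, we bound the loss from truncation. A sum of projections $\sum_i\Pi_i$ has the same nonzero eigenvalues as the block matrix $(\Pi_i\Pi_j)_{i,j}$. The block-diagonal part of this matrix is at most $I$. Weyl's inequality and $(t-\varepsilon)_+\le t^2/\varepsilon$ show that truncation removes trace at most $\varepsilon^{-1}\sum_{i\ne j}\operatorname{tr}\Pi_i\Pi_j$. For $Z_y$, the expected loss is thus at most
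$$\frac1\varepsilon\sum_{x,x'<y}p_xp_{x'}\operatorname{tr}\Pi_{y-x}\Pi_{y-x'}\le\frac1\varepsilon\sum_{x<y}p_x^2\operatorname{tr}\Big(\Pi_{y-x}\sum_\lambda\Pi_\lambda\Big)=O_\varepsilon(\kappa).$$

Combining the two estimates gives
$$(1+\varepsilon)V\succeq(1-\varepsilon)^2\kappa I-\mathcal E,\qquad\mathcal E\succeq0,\qquad\mathbb E\operatorname{tr}\mathcal E=O_\varepsilon(\kappa\sqrt{\kappa T}).$$
Discard the eigenvectors of $\mathcal E$ with eigenvalue above $\varepsilon\kappa$. The quadratic form of $V$ is then at least $(1-4\varepsilon)\kappa=k$ on the unit vectors of a subspace of codimension $r$, where $\mathbb Er=O_\varepsilon(\sqrt{kT})$.

Finally, expose the positions from left to right. The matrix $\tilde Z_y$ is determined by the past, and $0\preceq\tilde Z_y\preceq I$. So, for $t>0$,
$$\log\mathbb E\big[e^{-t\zeta_y\tilde Z_y}\,\big|\,\text{past}\big]\preceq-(1-e^{-t})p'_y\tilde Z_y.$$
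Lieb's concavity theorem gives $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ for fixed symmetric $H$ and random symmetric $X$ [8]. Applying this successively yields
$$\mathbb E\operatorname{tr}\exp\Big((1-e^{-t})V-t\sum_y\zeta_y\tilde Z_y\Big)\le d.$$

Let $d'$ be the dimension of the subspace that the sampler fails to identify. Every $\zeta_y\tilde Z_y$ annihilates this subspace. By the minimax principle, the matrix in the exponent has at least $d'-r$ eigenvalues that are at least $(1-e^{-t})k$. Letting $t\to\infty$ gives
$$\mathbb Ed'\le\mathbb Er+de^{-k}=O_\varepsilon(\sqrt T\log T).$$
By Theorem 3 with $\rho=\log T$, another $2d'/\log T+O(\sqrt T)$ samples identify the remaining subspace. The expected total is at most $(\sigma+O(\varepsilon))\sqrt{kT}+O_\varepsilon(\sqrt T)$. Rescale $\varepsilon$. ∎

### B. Optimality

*Proof of Theorem 1(b):* Theorem 4 gives the upper bound. For the lower bound, we construct a model that forces the differences of the sampler to be dense throughout $[0,N]$.

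Put $g=\lceil s/\log^2T\rceil$ and $h=\lceil s/g\rceil$. Then $s\le gh=(1+o(1))s$ and $k=o(h)$. Cut the lags into *cells* $[jg,(j+1)g)$. Fix $\varepsilon>0$ and an integer $q$, and cut $(0,N)$ into $q$ equal windows. Each window contains $(1+o(1))hT/q$ whole cells.

In each window, draw $n=\lfloor d/k\rfloor$ classes of $h$ cells each, uniformly and without replacement. This uses a fraction $o(1)$ of the cells. The resulting class model is $s$-redundant and has $qn+1\le d$ matrices.

Fix a set of at most $(1-\varepsilon)kT/q$ cells in one window. Conditionally on the earlier classes, each class in this window avoids the set with probability at least
$$\big(1-(1-\varepsilon+o(1))k/h\big)^h\ge e^{-(1-\varepsilon/2)k}.$$
Since $d\sim e^k\sqrt T\log T$, the set meets all $n$ classes with probability at most
$$\exp\Big(-(1-o(1))\,k^{-1}e^{\varepsilon k/2}\sqrt T\log T\Big).\tag{15}$$

Now consider samplers with at most $2\sqrt{kT}$ elements. The cells met by their differences are determined by the quotients of the positions on division by $g$ and by the weak ordering of the remainders. Since $N/g\le T\log^2T$, there are only $\exp(O(\sqrt{kT}\log T))$ possibilities. By (15) and a union bound, some model forces every admissible sampler of this size to have at least $(1-\varepsilon)kT/q$ differences in every window.

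Suppose that $M\le\sigma'\sqrt{kT}$ along a subsequence, with $\sigma'<\sigma<2$. Let $q\to\infty$ and $\varepsilon\to0$ sufficiently slowly, and take optimal samplers $\mathcal I$ for these models. The measures
$$\frac1{\sqrt{kT}}\sum_{x\in\mathcal I}\delta_{x/N}$$
have a weak limit point $\nu$ on $[0,1]$ with mass at most $\sigma'$. The autocorrelation of $\nu$ gives each closed subinterval of $(0,1)$ at least its length. By symmetry, it dominates Lebesgue measure on $[-1,1]$.

Convolve $\nu$ with a continuous probability density supported on $[0,\tau]$. The resulting function $f$ is supported on $[0,1+\tau]$, and its autocorrelation is at least one on $[0,1-\tau]$. The function $\sqrt{1+\tau}\,f((1+\tau)x)$ then shows that $\sigma_{2\tau}\le\sigma'$. Letting $\tau\to0$ gives a contradiction. ∎

*Proof of Theorem 1(c):* Theorem 4 gives $M=O(\sqrt{kT})$, and a universal ruler gives $M=O(\sqrt{sT})$.

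Suppose that $M=o(\sqrt{T\min\{k,s\}})$ along a subsequence. We may assume that $\min\{k,s\}$ is either bounded or tends to infinity.

In the first case, choose $d'=o(\sqrt T\log T)$ with $\mu(d',T)/M\to\infty$. Since $M$ is nondecreasing in $d$, this contradicts (a).

In the second case, choose $d'\le d$ whose parameter $k'$ satisfies $k'\to\infty$, $k'=o(\min\{k,s\})$ and $\sqrt{k'T}/M\to\infty$. This contradicts (b). ∎

## VI. Relation to Previous Work

The identifiability criterion and the universal designs are due to Romero and Leus [1]. Romero, López-Valcarce and Leus [2] gave a rank test for an arbitrary model and treated non-uniform samplers for the Toeplitz, circulant and banded subspaces. Theorem 1 covers all linear Toeplitz models in the worst-case sense. It shows that their dimension count can be too small by an unbounded factor even when $T\asymp d$.

Eldar, Li, Musco and Musco [9] and Lawrence, Li, Musco and Musco [10] study a different prior, namely low rank with unknown frequencies. They obtain estimation guarantees, which we do not. Randomly dilated rulers appear in [10], and the progressions in Theorem 3 are a related device.

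The quantity in Corollary 1, part 2), was introduced by Erdős and Newman [7], who gave the counting lower bound. Alon, Bukh and Sudakov [6] found its order of magnitude at $d=\sqrt N$. In their construction, each new point covers an integer number of targets. With tuned parameters, it already reaches the counting bound when $d/\mu$ tends to an integer or to infinity, and we claim no new idea for those cases with $s=1$. Theorem 2 supplies the fractional ratios, which include the whole range $N=d^c$ with $c>3$. Theorem 3 extends the law from prescribed lags to arbitrary subspaces with any redundancy.

Our tree is a variant of the balanced trees of Bukh and Conlon [11]. Janzer, Sudakov and Tomon [12] used such trees to find small dense subgraphs in arbitrary graphs. Their theorem counts edges, whereas a sampler benefits only from distinct labels. The grouping and contraction in Sec. III address this difference. The use of Cauchy–Schwarz-type estimates to exclude repeated labels, as in (10), follows an idea of Janzer [13].

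Extremal autocorrelation problems like (2), without the restriction on the support, were studied by Barnard and Steinerberger [14]. Kravitz [15] connected them to difference bases of large multiplicity. In Theorem 1(b), a constant of this kind arises although only a vanishing fraction of the lags is observed.

## VII. Conclusions

The worst-case size of a tailored covariance sampler is governed by the dimension $d$ and the effective length $T=N/s$. We have found its order of magnitude in all regimes. We have also found its leading term below the transition $d\asymp\sqrt T\log T$, and above the transition when $k=o(s)$.

The leading constant is not determined here at the transition itself, or above it when $s=O(k)$. The latter range contains the classical sparse ruler problem. Our proofs establish existence and identifiability, and leave open efficient construction and the estimation error of these samplers.
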